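\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathcal{D}_{\mathbf{A}}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{Random projections of random manifolds from a single grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random projection can compress a low dimensional manifold while nearly preserving every distance on it.
Lahiri, Gao and Ganguli derived an explicit but approximate bound on the number of projections needed for an ensemble of Gaussian random manifolds.
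Their derivation, like the rigorous treatments of general manifolds, controls short chords separately, through tangent planes.
We give a short rigorous proof that avoids this step.
A short chord can be stretched to a fixed length with little change of direction, so every chord is nearly parallel to one joining two points of a fixed grid.
The Johnson--Lindenstrauss lemma for that grid then finishes the proof.
The resulting bound has smaller constants, needs no asymptotic regime, and holds for all manifolds outside a set of probability $2^{-N}$, where $N$ is the ambient dimension.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Many methods of data analysis see their input only through pairwise distances, so they can be run after any compression that preserves those distances.
For a cloud of $P$ points, the Johnson--Lindenstrauss (JL) lemma says that projection onto a random subspace of dimension $O(\epsilon^{-2}\ln P)$ does this with relative error $\epsilon$ \citep{JL,DG}.
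When the data fill out a smooth manifold, infinitely many chords must be preserved, and the task is to reduce them to finitely many.

\citet{BW} made such a reduction by sampling both the manifold and its tangent planes.
\citet{Clarkson}, \citet{EW}, \citet{Dirksen} and \citet{IST} used chaining to obtain bounds free of the ambient dimension, the last of these allowing a boundary.
These arguments compare long chords with chords of a net and short chords with tangent vectors, as does the recent work of \citet{DD} on kernel distances.
Their bounds involve geometric quantities, such as the reach or a covering number of the tangent planes, which must be estimated separately for any given manifold.

\citet{LGG} obtained a bound in terms of explicit parameters by drawing the manifold from a Gaussian ensemble.
Their derivation uses cones of chords, cones of subspaces, principal angles, a JL lemma for subspaces and a saddle point evaluation.
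As they point out, it is approximate, since random geometric quantities are replaced by their means.
We know of no rigorous proof of their bound, and the general theorems do not supply one as they stand.
Those theorems would need a non-asymptotic estimate of the geometry, whereas the known limit theorem for the reach \citep{AKTW} concerns a fixed closed manifold as the ambient dimension grows.
Their constants are also unspecified or too large.
For instance, the logarithm of the volume has coefficient $36$ in \citet[Theorem 2]{EW}, against $16$ in \citet{LGG}.

Here we prove the bound, with $4$ in place of $16$, from the JL lemma for one finite set of points.
The simplification comes from stretching short chords before rounding them to a grid.
Tangent planes then never need to be covered, and crude bounds on the first two derivatives of the embedding suffice.
We have not seen this step used for the problem, but the rest of the scheme is borrowed.
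Passing from a finite set to all chords through the operator norm of the projection follows \citet{BW}.
Pairing a length threshold $\eta$ with a mesh $\eta^2$ is familiar from \citet{Clarkson}, \citet{EW} and \citet{IST}.
The derivative bounds come from high moments, as in Kolmogorov's continuity criterion, and from the anchored decomposition used in numerical integration \citep[see][]{KSWW}.

\section{Setting and approach}\label{sec:setting}

We recall the ensemble (Section~\ref{sec:model}), state the bound (Section~\ref{sec:bound}) and outline its proof (Section~\ref{sec:strategy}).

\subsection{The ensemble of Gaussian random manifolds}\label{sec:model}

In the model of \citet{LGG}, the manifold $\CM\subset\R^N$ is the image of a $K$ dimensional box, $K\le N$, under a map $\phi$ whose coordinates are independent centered Gaussian processes.
The box has sides $L_\alpha$, and the kernel is Gaussian with correlation lengths $\lambda_\alpha\le L_\alpha$.
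Distortion does not depend on the overall scale of $\phi$.
Measuring each intrinsic coordinate in units of $\lambda_\alpha$, we may therefore take
\begin{equation}\label{eq:model}
  \CM=\phi(B),\qquad B=\prod_{\alpha=1}^K[0,l_\alpha],\qquad
  \E\,\phi^i(x)\phi^j(y)=\frac{\delta^{ij}}{N}\,\e^{-\nrm{x-y}^2/2},
\end{equation}
with $l_\alpha=L_\alpha/\lambda_\alpha\ge1$.
We write $\V=\prod_\alpha l_\alpha$, and $\nrm{\cdot}$ is the Euclidean norm.
The process is defined on all of $\R^K$.
As usual we take its smooth version, whose derivatives are centered Gaussian with covariances found by differentiating the kernel \citep[Chapter 1]{AT}.

\subsection{Distortion and the number of projections}\label{sec:bound}

Let $\A$ be an $M\times N$ matrix, independent of $\phi$, whose rows are an orthonormal basis of a uniformly random $M$ dimensional subspace.
The distortions of a nonzero vector and of the manifold are
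\[
  \D(\uv)=\left|\sqrt{\frac NM}\,\frac{\nrm{\A\uv}}{\nrm{\uv}}-1\right|,
  \qquad
  \D(\CM-\CM)=\sup_{\mathbf{p}\ne\mathbf{p}'\in\CM}\D(\mathbf{p}-\mathbf{p}').
\]
Let $M^*(\epsilon,\delta)$ be the least $M$ for which $\Prob_\A[\D(\CM-\CM)>\epsilon]\le\delta$.
The main result of \citet{LGG} is that, except for a set of manifolds of probability exponentially small in $N$,
\begin{equation}\label{eq:LGG}
  M^*(\epsilon,\delta)\lesssim\frac{16}{\epsilon^2}
  \left(\ln\V+\ln\frac1\delta+K\ln\frac{9\sqrt3\,\e N}{\epsilon\sqrt K}\right).
\end{equation}
It is derived for $N\gg M\gg K\gg1\gg\epsilon$, $N\gg K^2$, $N\gg\ln\V$ and $L_\alpha\gg\lambda_\alpha$.
We prove the following statement, which needs none of these limits.

\begin{theorem}
With probability at least $1-2^{-N}$, the manifold \eqref{eq:model} has the following property.
For all $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $M\le N$ with
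\begin{equation}\label{eq:main}
  M\ge\frac{4\ln\V+2\ln(1/\delta)+4K\ln(10^6KN)}{\epsilon^2},
\end{equation}
we have $\Prob_\A[\D(\CM-\CM)>\epsilon]\le\delta$.
In particular, \eqref{eq:LGG} holds with $\le$ in place of $\lesssim$.
\end{theorem}

\subsection{Strategy of the proof}\label{sec:strategy}

In Section~\ref{sec:grid} we show that, under two regularity conditions on $\phi$, every chord is nearly parallel to a chord between grid points.
In Section~\ref{sec:typical} we show that these conditions fail with probability at most $2^{-N}$.
In Section~\ref{sec:assemble} we take a union bound over the grid chords.

We use three standard estimates, each about a single vector and each checked in Appendix~\ref{app:standard}.
The first is the usual JL tail bound: for fixed $\wv\ne0$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:JL}
  \Prob_\A\left[\D(\wv)>\tfrac67\epsilon\right]\le2\,\e^{-M\epsilon^2/2}.
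\end{equation}
The other two concern a vector $\gv\in\R^N$ with independent $\mathcal N(0,1/N)$ coordinates:
\begin{equation}\label{eq:gauss}
  \Prob\left[\nrm{\gv}\le\tfrac17\right]\le4^{-N},
  \qquad
  \E\nrm{\gv}^{2N}\le2^N.
\end{equation}

\section{Reducing all chords to the chords of a grid}\label{sec:grid}

This section is deterministic.
We first define the grid and the regularity conditions, and then approximate an arbitrary chord.

\subsection{The grid and two regularity conditions}

Fix an angular tolerance $\theta\in(0,1]$, and set
\[
  \eta=\frac{\theta}{500K},\qquad h=\eta^2,\qquad
  \Gamma=h\mathbb Z^K\cap\prod_\alpha[-1,l_\alpha+1].
\]
There are at most $(l_\alpha+2)/h+1\le4l_\alpha/h$ grid values along the $\alpha$th axis, so
\begin{equation}\label{eq:P}
  |\Gamma|\le P:=\V\,(1000K/\theta)^{2K}.
\end{equation}
The \emph{cells} $a+[0,h]^K$, $a\in\Gamma$, cover all points within distance $\eta$ of $B$.
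A \emph{grid chord} is a nonzero vector $\phi(b)-\phi(a)$ with $a,b\in\Gamma$.
We call $\phi$ \emph{regular} if
\begin{align}
  \nrm{\phi(b)-\phi(a)}&\ge\eta/8
    &&\text{for all $a,b\in\Gamma$ with $\nrm{b-a}\ge0.9\,\eta$,}\label{eq:sep}\\
  \nrm{\partial^\beta\phi}&\le12
    &&\text{on every cell, for all multi-indices with $|\beta|\in\{1,2\}$.}\label{eq:der}
\end{align}

\subsection{Stretching and rounding a chord}\label{sec:stretch}

Suppose that $\phi$ is regular, and let $x\ne y$ be points of $B$.
Write $y=x+rv$ with $r>0$ and $\nrm v=1$.
Stretch the segment from $x$ to $y$, if necessary, so that its length is at least $\eta$:
\[
  R=\max(r,\eta),\qquad z=x+Rv,\qquad \uv=\frac Rr\,\bigl(\phi(y)-\phi(x)\bigr).
\]
The segment from $x$ to $z$ stays within $\eta$ of $B$.
On it, \eqref{eq:der} gives $\nrm{\partial_v^2\phi}\le12(\sum_\alpha|v_\alpha|)^2\le12K$.
Hence the difference quotient
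\[
  q(t)=\frac{\phi(x+tv)-\phi(x)}{t}=\int_0^1\partial_v\phi(x+stv)\,\dr s
\]
satisfies $\nrm{q'(t)}\le6K$ for $0<t\le R$.
Since $R(R-r)\le\eta^2$,
\[
  \nrm{\uv-(\phi(z)-\phi(x))}=R\,\nrm{q(r)-q(R)}\le6K\eta^2.
\]

Now round $x$ and $z$ down to grid points $a$ and $b$, and put $\wv=\phi(b)-\phi(a)$.
By \eqref{eq:der}, each rounding moves $\phi$ by at most $12Kh=12K\eta^2$, so
\begin{equation}\label{eq:abs}
  \nrm{\uv-\wv}\le30K\eta^2.
\end{equation}
Also $\nrm{b-a}\ge R-\sqrt K\,h\ge0.9\,\eta$, so \eqref{eq:sep} gives $\nrm\wv\ge\eta/8$.
Therefore
\begin{equation}\label{eq:rel}
  \nrm{\uv-\wv}\le30K\eta^2\le240K\eta\,\nrm\wv\le\tfrac\theta2\nrm\wv.
\end{equation}
In particular $\uv\ne0$, and by the triangle inequality the unit vectors along $\uv$ and $\wv$ differ by at most $2\nrm{\uv-\wv}/\nrm\wv\le\theta$.
Distortion depends only on direction, and $\A$ has operator norm $1$.
We conclude that, \emph{for a regular $\phi$ and every projection $\A$,}
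\begin{equation}\label{eq:reduce}
  \D(\CM-\CM)\le\max_{\text{grid chords }\wv}\D(\wv)+\theta\sqrt{N/M}.
\end{equation}

\section{The regularity of a typical random manifold}\label{sec:typical}

Here we show that each instance of \eqref{eq:sep} or \eqref{eq:der} fails with probability at most $4^{-N}$, and then add up the instances.

\subsection{Separation of grid points}

If $\nrm{b-a}\ge0.9\,\eta$, then $\phi(b)-\phi(a)$ is distributed as $c\,\gv$, where
\[
  c^2=2\bigl(1-\e^{-\nrm{b-a}^2/2}\bigr)\ge2\bigl(1-\e^{-0.4\eta^2}\bigr)\ge(7\eta/8)^2.
\]
By \eqref{eq:gauss}, its length is less than $\eta/8$ with probability at most $4^{-N}$.

\subsection{Derivatives within a cell}

For $S\subseteq\{1,\dots,K\}$, write $\partial_S=\prod_{\alpha\in S}\partial_\alpha$.
Let $\psi$ be a smooth vector valued function and let $t\in[0,h]^K$.
Applying the fundamental theorem of calculus once in each coordinate gives
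\[
  \psi(a+t)=\sum_S\int_{\prod_{\alpha\in S}[0,t_\alpha]}\partial_S\psi(a+s)\,\dr s,
\]
where $s_\alpha=0$ for $\alpha\notin S$, and the term $S=\emptyset$ is $\psi(a)$.
Thus, throughout the cell at $a$,
\begin{equation}\label{eq:Y}
  \nrm\psi\le Y_a[\psi]:=\sum_S\int_{[0,h]^S}\nrm{\partial_S\psi(a+s)}\,\dr s.
\end{equation}

By differentiating the kernel, we see that at any point $\partial^\nu\phi$ is distributed as $c_\nu\gv$, with $c_\nu^2=\prod_\alpha(2\nu_\alpha-1)!!$ and $(-1)!!=1$.
Take $\psi=\partial^\beta\phi$ with $|\beta|\le2$.
The derivatives in \eqref{eq:Y} then have $\nu_\alpha\le\beta_\alpha+1$, so $c_\nu^2\le\max(5!!,\,3!!\cdot3!!)=15$.
Minkowski's inequality and \eqref{eq:gauss} give
\[
  \bigl(\E\,Y_a[\partial^\beta\phi]^{2N}\bigr)^{1/(2N)}
  \le\sqrt{30}\sum_Sh^{|S|}=\sqrt{30}\,(1+h)^K<6,
\]
because $Kh\le4\cdot10^{-6}$.
By Markov's inequality, $Y_a[\partial^\beta\phi]>12$ with probability at most $4^{-N}$.

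\subsection{All pairs and all cells}

There are at most $P^2/2$ pairs $\{a,b\}$, and at most $PK(K+3)/2\le P^2/2$ pairs $(a,\beta)$.
If $N\ge4\ln P$, then $P^2\le\e^{N/2}\le2^N$.
The union bound therefore gives
\begin{equation}\label{eq:regular}
  N\ge4\ln P\qquad\Longrightarrow\qquad
  \Prob[\phi\text{ is not regular}]\le P^2\,4^{-N}\le2^{-N}.
\end{equation}

\section{Assembling the bound}\label{sec:assemble}

Choose $\theta=\sqrt{K/N}$.
Then the grid does not depend on $\epsilon$, $\delta$ or $M$, and $P=\V\,(10^6KN)^K$.
Condition \eqref{eq:main} becomes
\begin{equation}\label{eq:cond}
  M\epsilon^2\ge4\ln P+2\ln(1/\delta).
\end{equation}
If $N<4\ln P$, no $M\le N$ satisfies this and the property in the theorem holds vacuously.
Otherwise, by \eqref{eq:regular}, $\phi$ is regular with probability at least $1-2^{-N}$.

Fix a regular $\phi$ and suppose that \eqref{eq:cond} holds.
Up to sign there are at most $P^2/2$ grid chords.
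By \eqref{eq:JL}, they all have distortion at most $6\epsilon/7$, except with probability
\[
  P^2\,\e^{-M\epsilon^2/2}\le\delta.
\]
Moreover $M\epsilon^2\ge4K\ln10^6>49K$, so the last term of \eqref{eq:reduce} is $\sqrt{K/M}\le\epsilon/7$.
Hence $\D(\CM-\CM)\le\epsilon$ with probability at least $1-\delta$ over $\A$, as claimed.

It remains to deduce \eqref{eq:LGG}.
Since $9\sqrt3\,\e>42$, $\epsilon\le1$ and $K\le N$,
\[
  \left(\frac{9\sqrt3\,\e N}{\epsilon\sqrt K}\right)^{4}\ge\frac{42^4N^4}{K^2}\ge3\cdot10^6KN.
\]
So the right side of \eqref{eq:LGG} exceeds that of \eqref{eq:main} by at least $4\ln3>1$, and some integer $M$ lies between them.
If $M\le N$, we have just shown that $M^*\le M$.
If $M>N$, the same is true because a projection of full rank has no distortion.
This proves the theorem.\qed

\section{Discussion}

\subsection{Why crude geometric estimates suffice}

The derivation of \citet{LGG} computes typical cell diameters and principal angles, and must then neglect their fluctuations.
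Our proof needs only the one-sided bounds \eqref{eq:sep} and \eqref{eq:der}.
Their constants affect the mesh of the grid, and so enter the result only inside a logarithm.
We can therefore make them generous enough to cover the fluctuations.
The coefficients outside the logarithms come from the tail bound \eqref{eq:JL} for a single vector.
In particular, the factor $16$, which \citet{LGG} trace to the JL lemma for subspaces, does not arise.

\subsection{The dependence on the ambient dimension}

\citet{LGG} suggest that the term in $\ln N$ should be removable, as it is in the chaining bounds cited in Section~\ref{sec:intro}.
In our proof it comes only from the operator norm in \eqref{eq:reduce}.
Applying \eqref{eq:Y} to the projected manifold avoids that step, and Appendix~\ref{app:free} shows that, for any fixed $\epsilon$, condition \eqref{eq:main} can be replaced by
\begin{equation}\label{eq:free}
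  M\ge\frac{4\ln\V+2\ln(2/\delta)+8K\ln(2\cdot10^4K/\epsilon)}{\epsilon^2}.
\end{equation}
Both bounds remain well above the empirical law $M^*\approx(1.2\ln\V+2.5K)/\epsilon^2$ that \citet{LGG} fitted to their simulations, and we make no claim about that law.

\appendix

\section{The three standard estimates}\label{app:standard}

For $M=N$ there is no distortion.
For $M<N$ and a fixed unit vector $\wv$, Lemma 2.2 of \citet{DG} states that $X=(N/M)\nrm{\A\wv}^2$ satisfies
\[
  \Prob[X\le\kappa]\le\e^{\frac M2(1-\kappa+\ln\kappa)}\quad(0<\kappa<1),
  \qquad
  \Prob[X\ge\kappa]\le\e^{\frac M2(1-\kappa+\ln\kappa)}\quad(\kappa>1).
\]
Take $\kappa=(1\pm t)^2$ with $t=6\epsilon/7$, and use $\ln(1+s)\le s-s^2/2+s^3/3$ for $s>-1$.
Each tail is then at most $\e^{-Mt^2(1-t/3)}$.
Since $t^2(1-t/3)\ge\frac{36}{49}\cdot\frac57\,\epsilon^2>\epsilon^2/2$, this gives \eqref{eq:JL}.

For \eqref{eq:gauss}, note that $N\nrm\gv^2$ is chi-squared with $N$ degrees of freedom.
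Markov's inequality gives
\[
  \Prob\left[\nrm\gv\le\tfrac17\right]\le\e^{N/2}\,\E\,\e^{-49N\nrm\gv^2/2}=(\e/50)^{N/2}\le4^{-N}.
\]
The chi-squared moment formula and the inequality of arithmetic and geometric means give
\[
  \E\nrm\gv^{2N}=\prod_{j=0}^{N-1}\left(1+\frac{2j}N\right)\le2^N.
\]

\section{A bound free of the ambient dimension}\label{app:free}

This appendix is not needed for the theorem.
Fix $\epsilon\in(0,1]$.
We show that, with probability at least $1-2^{-N}$ over $\phi$, all $\delta\in(0,1)$ and $M\le N$ satisfying \eqref{eq:free} have $\Prob_\A[\D(\CM-\CM)>\epsilon]\le\delta$.

Take $\theta=\epsilon/20$, so that \eqref{eq:free} reads $M\epsilon^2\ge4\ln P+2\ln(2/\delta)$.
As before, we may assume that $N\ge4\ln P$.
Section~\ref{sec:typical} shows that, with probability at least $1-2^{-N}$, \eqref{eq:sep} holds and $Y_a[\partial^\beta\phi]\le12$ for all $a\in\Gamma$ and $|\beta|\in\{1,2\}$.
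Fix such a $\phi$, and let $\T=\sqrt{N/M}\,\A$.

For a unit vector $\xi$, the variable $\nrm{\A\xi}^2$ has the $\mathrm{Beta}(\frac M2,\frac{N-M}2)$ law, or equals $1$ if $M=N$.
Thus
\[
  \E_\A\nrm{\T\xi}^{2M}=\prod_{j=0}^{M-1}\frac{1+2j/M}{1+2j/N}\le2^M.
\]
By Minkowski's inequality, each $Y_a[\partial^\beta\T\phi]$ has $L^{2M}$ norm at most $12\sqrt2<18$.
By Markov's inequality and the union bound, they are all at most $36$, except with probability $P^24^{-M}\le2^{-M}\le\delta/2$.
On this event $\T\phi/3$ satisfies \eqref{eq:der}.
The proof of \eqref{eq:abs} used only \eqref{eq:der}, and $\uv$ and $\wv$ are linear in $\phi$.
Hence, for every chord,
\[
  \nrm{\T(\uv-\wv)}\le90K\eta^2\le\tfrac{3\theta}2\nrm\wv.
\]
By \eqref{eq:JL}, all grid chords have distortion at most $6\epsilon/7$, except with probability $\delta/2$.
When both events occur, \eqref{eq:rel} and the triangle inequality give
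\[
  \D(\uv)=\frac{\bigl|\nrm{\T\uv}-\nrm\uv\bigr|}{\nrm\uv}
  \le\frac{6\epsilon/7+2\theta}{1-\theta/2}
  \le\frac{40}{39}\left(\frac67+\frac1{10}\right)\epsilon<\epsilon.
\]

\end{document}
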